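# Inference Order and the Variational Gap of Infinitely Deep Gaussian VAEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Lim and Courville (2021) identify a generative diffusion with the infinite-depth limit of a hierarchical variational autoencoder, whose Gaussian encoder draws the layers one by one, starting from the data. Their argument takes the diffusion coefficient to be independent of position. We ask what the best Gaussian encoder achieves without this restriction, and whether the order in which it draws the layers matters. We prove that the optimal evidence lower bound converges to the log-density of a *killed* diffusion. The killing rate is the product of two explicit factors, one determined by the diffusion matrix and one by the order. Consequently, bottom-up inference becomes exact if and only if the diffusion matrix is position-independent. Top-down inference, given an unrestricted top layer, always becomes exact, and for position-dependent noise it is essentially the only order that does. The gap of coarse-to-fine inference can diverge logarithmically with depth, and we find its leading constant. These results allow encoders of unlimited capacity.

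## 1 Introduction

A posterior over many latent variables can be factorized in any order. If the conditionals are unrestricted, every order represents it exactly. A hierarchical variational autoencoder (VAE) restricts them to be Gaussian, and different orders then give different variational families. The usual choices are *bottom-up*, from the data toward the prior, and *top-down*, in the direction of generation (Sønderby et al., 2016).

One expects this distinction to disappear as the layers become infinitesimal. The time reversal of a diffusion is again a diffusion (Haussmann and Pardoux, 1986), so short steps are nearly Gaussian in both directions. Huang et al. (2021) make this precise for position-independent noise. They derive a continuous-time evidence lower bound (ELBO), show that it is tight for the optimal inference drift, and prove that the ELBO of a bottom-up Gaussian VAE converges to it. Their Feynman–Kac representation of the density extends to position-dependent noise, but their consistency theorem does not cover that case. Yet it is the case of any VAE whose layers predict their own variances.

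This leads to our question: *what is the best ELBO of an infinitely deep Gaussian VAE, as a function of the order of inference?*

In a model with $L$ layers, a backward step has skewness of order $L^{-1/2}$. A Gaussian pays order $1/L$ for missing it, and these costs add up to a constant. We compute the cost of a layer in an arbitrary order, and show that the total acts as a killing rate (Section 3). We then compare bottom-up, top-down and coarse-to-fine inference, and repair the first with one random reflection per layer (Section 4). All proofs are in the appendices.

**Notation:** The observation $x\in\mathbb R^d$ and the horizon $T$ are fixed. We write $h=T/L$ and $t_i=ih$, and $\partial_v$ for the spatial derivative in direction $v$. The constant $C$ may change from line to line. It may depend on the model and on $x$, but not on $L$.

## 2 Background

Consider the generative SDE
$$\mathrm dX=\mu(X,t)\,\mathrm dt+\sigma(X,t)\,\mathrm dB_t,\qquad X_0\sim p_0=\mathcal N(0,I),$$
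with marginal densities $p(\cdot,t)$. We assume throughout that $\mu$, $\sigma$ and $\sigma^{-1}$ are smooth and bounded, with bounded derivatives of every order. Put $A=\sigma\sigma^\top$ and $G=A^{-1}$.

As in Huang et al. (2021, Section 5), the decoder is the Euler–Maruyama chain
$$p(x_{i+1}\mid x_i)=\mathcal N\big(x_i+h\mu(x_i,t_i),\,hA(x_i,t_i)\big).$$
Let $p^L$ be the density of $x_L$. An encoder is a density $q$ for $x_0,\dots,x_{L-1}$ given $x_L=x$. Its ELBO is
$$\mathcal E^L(q)=\mathbb E_q\big[\log p(x_0,\dots,x_L)-\log q\big].$$

An *inference scheme* consists of an order in which to draw $x_0,\dots,x_{L-1}$ and a set $\mathcal I$ of *Gaussian layers*. For $i\in\mathcal I$, the conditional law of $x_i$ must be Gaussian. Its mean and full covariance may be any measurable functions of $x$ and of all layers drawn earlier. The remaining layers are *free* and may have any conditional density. The gap of the scheme is
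$$\mathrm{Gap}_L=\log p^L(x)-\sup_q\mathcal E^L(q),$$
where $q$ ranges over the encoders the scheme allows. It contains no amortization or optimization error. Declaring more layers free can only decrease it.

## 3 The optimal ELBO and a killed diffusion

Two quantities determine the limit. The first measures how the noise varies with position. Define the cubic form
$$S_{y,t}(v)=v^\top\big(\partial_vG(y,t)\big)v.$$
Write $S_{y,t}(\sigma(y,t)z)=\sum_{jkl}\mathcal S_{jkl}z_jz_kz_l$ with $\mathcal S$ a symmetric tensor, and set
$$V(y,t)=\frac34\sum_{jkl}\mathcal S_{jkl}^2. \tag{1}$$
This function depends only on $A$. In one dimension, $V=3(\partial_y\sigma)^2$.

The second is combinatorial. At the moment $x_i$ is drawn, let $x_{i-m}$ and $x_{i+n}$ be the nearest known layers on either side. The observation $x_L$ counts as known, and $m=\infty$ if no layer of smaller index is known. Define
$$\tau_i=\Big(\frac1m+\frac1n\Big)^{-1},\qquad \beta_i=1-\frac1m+\frac1n,\qquad w_i=\frac{\tau_i\beta_i^2}{4}. \tag{2}$$
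We collect the weights in the measure $\kappa_L=h\sum_{i\in\mathcal I}w_i\delta_{t_i}$ on $[0,T]$.

| Order | $(m,n)$ | Weight $w_i$ | Mass of $\kappa_L$ |
|---|---|---|---|
| Bottom-up | $(\infty,1)$ | $1$ | $T$ |
| Top-down | $(1,n)$ | $\frac1{4n(n+1)}$ | less than $\frac{T}{4L}$ |
| Bisection | $(n,n)$ | $n/8$ | $\frac T{16}\log_2L$ |

*Table 1: Weights of three orders. The last two rows exclude $x_0$.*

**Theorem 1 (Optimal ELBO at infinite depth).** Consider inference schemes such that $\max_{i\in\mathcal I}\tau_i\le L^{1-\eta}$ for some $\eta>0$, and $\kappa_L$ converges weakly to a finite measure $\kappa$. Then, for every $x$,
$$\lim_{L\to\infty}\ \sup_q\mathcal E^L(q)=\log p^\kappa(x,T),$$
where $p^\kappa(\cdot,T)$ is the continuous positive function determined by
$$\int\varphi(y)\,p^\kappa(y,T)\,\mathrm dy=\mathbb E\Big[\varphi(X_T)\,e^{-\int V(X_t,t)\,\kappa(\mathrm dt)}\Big]\quad\text{for all }\varphi\in C_c(\mathbb R^d).$$
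Equivalently,
$$\lim_{L\to\infty}\mathrm{Gap}_L=-\log\mathbb E\Big[e^{-\int V(X_t,t)\,\kappa(\mathrm dt)}\,\Big|\,X_T=x\Big]. \tag{3}$$

The proof has a local part and a global part. Locally, the log-density of the exact conditional of $x_i$ is a quadratic plus a small third Hermite polynomial. The best Gaussian misses the latter at a cost of about $hw_iV(x_i,t_i)$. Globally, the encoder can reduce the sum of these costs by steering its paths toward regions where $V$ is small. The optimal trade-off between steering and fidelity to the posterior gives the exponential average in (3).

**Remark 1 (Source of the asymmetry).** An Euler step evaluates its variance at the left endpoint. Its density is therefore Gaussian in the right endpoint and skewed in the left one. As an illustration, if $x_{i+1}=x_i(1+s\sqrt h\,z)$, then $x_i\approx x_{i+1}(1-s\sqrt h\,z+s^2hz^2)$, and the $z^2$ term produces the skewness.

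## 4 Comparing orders of inference

### 4.1 Bottom-up inference

**Theorem 2 (Bottom-up gap).** Draw the layers in the order $x_{L-1},\dots,x_0$, with all of them, or all but $o(L)$, Gaussian. Then $\sup_q\mathcal E^L(q)\to\log u(x,T)$, where $u$ is the density of $X$ killed at rate $V$, a weak solution of
$$\partial_tu=-\nabla\cdot(\mu u)+\frac12\sum_{jk}\partial_j\partial_k(A_{jk}u)-Vu,\qquad u(\cdot,0)=p_0 .$$
If $A$ is position-independent, the limiting gap is zero. Otherwise it is strictly positive at every $x$.

Within our class of models, the position-independent diffusion matrix of Huang et al. (2021, Theorem 5) is therefore necessary. Without it, no choice of encoder means and covariances recovers a tight continuous-time bound.

**Remark 2 (Implicit regularization).** At infinite depth, a bottom-up Gaussian VAE maximizes the log-likelihood minus the penalty (3), which discourages position-dependent variances. For a product of one-dimensional models the penalty is a sum over coordinates, so it persists when measured in bits per dimension.

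### 4.2 Top-down inference

The posterior of $x_0$ given $x$ is generally non-Gaussian, even for constant $\sigma$, so we leave this one layer free. By Theorem 2, the same allowance does not help a bottom-up encoder.

**Theorem 3 (Top-down inference and its necessity).**

(i) For the order $x_0,x_1,\dots,x_{L-1}$, with only $x_0$ free, $\mathrm{Gap}_L=O(L^{-1+\delta})$ for every $\delta>0$.

(ii) Suppose $A(\cdot,t)$ is non-constant for every $t$. If any sequence of schemes with $o(L)$ free layers has $\mathrm{Gap}_L\to0$ at some $x$, then it draws $x_{i-1}$ before $x_i$ for all but $o(L)$ indices $i$.

### 4.3 Coarse-to-fine inference

Let $L=2^J$. The *bisection* order draws $x_0$, then $x_{L/2}$, then $x_{L/4}$ and $x_{3L/4}$, and so on. For Brownian motion this is Lévy's construction, and it is exact. In general, each level of refinement adds mass $T/16$ to $\kappa_L$.

**Theorem 4 (Logarithmic gap).** For the bisection order, with $x_0$ either free or Gaussian and all other layers Gaussian,
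$$\lim_{L\to\infty}\frac{\mathrm{Gap}_L}{\log_2L}=\frac1{16}\int_0^T\inf_yV(y,t)\,\mathrm dt .$$
Even when this integral vanishes, $\mathrm{Gap}_L\to\infty$ whenever $V(x,T)>0$.

The integral can be positive. For $d=2$ and $G=\mathrm{diag}(2+\sin y_1,\,2+\cos y_1)$, the form $S(v)=v_1^3\cos y_1-v_1v_2^2\sin y_1$ is periodic in $y_1$ and never identically zero. For this single decoder, the three orders give a vanishing gap, a positive limiting gap and a logarithmically growing gap.

### 4.4 Closing the bottom-up gap

Call a density *reflected Gaussian* if it has the form
$$\gamma(y)\big(1+\tanh H(y-\bar y)\big),$$
where $\gamma$ is Gaussian with mean $\bar y$ and $H$ is an odd polynomial of degree at most three. This is a skew-symmetric law in the sense of Azzalini and Capitanio (2003). To sample it, draw $y\sim\gamma$, keep it with probability $\frac12(1+\tanh H(y-\bar y))$, and otherwise return $2\bar y-y$.

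**Theorem 5 (One reflection suffices).** There are bottom-up encoders with reflected Gaussian conditionals for which $\log p^L(x)-\mathcal E^L(q)=O(L^{-1+\delta})$ for every $\delta>0$.

## 5 Related work

**Infinite-depth limits.** Tzen and Raginsky (2019) study neural SDEs as limits of deep latent Gaussian models. Huang et al. (2021) prove convergence of the bottom-up ELBO. Berner et al. (2025) prove convergence for a wider family of forward–backward objectives. The latter two results concern given drifts and a diffusion coefficient $\sigma(t)$, for which $V=0$. We allow general $\sigma$ and optimize over all encoders before taking the limit.

**Irreversibility of numerical schemes.** The closest precedent is Katsoulakis, Pantazis and Rey-Bellet (2014). They prove that, for a reversible SDE with multiplicative noise, the entropy production rate of the Euler scheme does not vanish with the step size. The cubic term underlying (1) already appears in their action functional. They compare one stationary chain with its own reversal. To our knowledge, the optimization over Gaussian encoders, the killed limit and the weights (2) are new.

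**Hierarchical VAEs and bridges.** Top-down inference is standard in very deep VAEs (Sønderby et al., 2016; Child, 2021), where it is motivated by parameter sharing and ease of training. Theorems 2 and 3 give a separation that survives perfect training. Forward Gaussian proposals are also classical for diffusion bridges (Durham and Gallant, 2002).

**Gaussian approximation and skewness.** Katsevich and Rigollet (2024) analyze Gaussian variational inference for a single concentrated posterior by removing its first two Hermite components. Lemma 2 applies this idea to each layer. Skew-symmetric corrections of a single posterior approximation are developed by Pozza, Durante and Szabo (2024), and Theorem 5 uses the same device.

## 6 Conclusion and Discussion

The best bound of an infinitely deep Gaussian VAE is the log-density of its generative diffusion killed at rate $V\,\mathrm d\kappa$. The decoder determines $V$ and the order of inference determines $\kappa$. Position-independent noise makes the first factor vanish, and top-down inference makes the second vanish.

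Our results concern a fixed Euler–Maruyama decoder with smooth, bounded, elliptic coefficients. The encoders we construct use its exact multi-step kernels, so they show what is attainable and do not provide a training algorithm. We have not measured the penalty in trained models.

## A Killed Euler kernels

We use two published results.

**Gaussian bounds** (Lemaire and Menozzi, 2010, Theorem 2.1). Consider an Euler scheme on a uniform grid, with bounded drift and a bounded, uniformly elliptic, spatially Lipschitz diffusion matrix. Its transition density from $a$ to $b$ between grid times at distance $t$ lies between $C^{-1}t^{-d/2}e^{-C|b-a|^2/t}$ and $Ct^{-d/2}e^{-|b-a|^2/(Ct)}$. Here $C$ depends only on the coefficient bounds, the dimension and the horizon.

**Integration by parts** (Nualart, 2006, Proposition 2.1.4). Let $F\in\mathbb R^d$ and $W\in\mathbb R$ be Malliavin-smooth, and let the Malliavin matrix $\Gamma$ of $F$ have inverse moments of all orders. Then $\mathbb E[W\partial^\alpha\varphi(F)]=\mathbb E[W_\alpha\varphi(F)]$ for test functions $\varphi$. Each moment of $W_\alpha$ is bounded in terms of finitely many Sobolev norms of $F,W$ and moments of $(\det\Gamma)^{-1}$.

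Fix numbers $c_i\ge0$ with $\sum_ic_i\le C_0$, and put
$$K=\sum_{i<L}c_iV(x_i,t_i).$$
For $i<j$, let $k_{ij}(a,\cdot)$ be the density of $x_j$ given $x_i=a$, with paths weighted by $\exp(-\sum_{i\le l<j}c_lV(x_l,t_l))$. These kernels satisfy the Chapman–Kolmogorov equation. Let $u_0=p_0$ and $u_j=\int p_0(a)k_{0j}(a,\cdot)\,\mathrm da$. Constants below depend on $(c_i)$ only through $C_0$.

**Lemma 1 (Kernel expansion).** Put $n=j-i$, $\ell=\sqrt{nh}$, $\xi=(b-a)/\ell$ and $\theta_n=\frac{n-1}{2n}$. For every $\delta>0$ the following hold, uniformly in $L,i,j$.

(a) We have $C^{-1}e^{-C|\xi|^2}\le\ell^dk_{ij}(a,b)\le Ce^{-|\xi|^2/C}$ and $C^{-1}e^{-C|y|^2}\le u_j(y)\le Ce^{-|y|^2/C}$.

(b) We have
$$\log k_{ij}(a,b)=-\frac{(b-a)^\top G(a,t_i)(b-a)+\theta_nS_{a,t_i}(b-a)}{2\ell^2}+R(a,b),$$
where the first and second derivatives of $R$ are bounded by $C_\delta e^{\delta|\xi|^2}$.

(c) The first and second derivatives of $\log u_j$ are bounded by $C_\delta e^{\delta|y|^2}$.

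*Proof.* Part (a) follows from the Gaussian bounds, since the path weight lies in $[C^{-1},1]$.

*Rescaling.* For $s\in[0,\ell]$ and independent standard Gaussians $z_l$, let $\xi_0=0$ and
$$\xi_{l+1}=\xi_l+\frac sn\,\mu\Big(a+s\xi_l,\,t_i+\frac{s^2l}n\Big)+\frac1{\sqrt n}\,\sigma\Big(a+s\xi_l,\,t_i+\frac{s^2l}n\Big)z_l .$$
Put $W=\exp(-\sum_{l<n}c_{i+l}V(a+s\xi_l,t_{i+l}))$. Let $f^0$ be the density of $\xi_n$, and $f(a,s,\xi)$ its density weighted by $W$. Then $\ell^dk_{ij}(a,b)=f(a,\ell,\xi)$. The rescaled chain is an Euler scheme on $[0,1]$ with uniform coefficient bounds, so $f$ and $f^0$ are comparable and both exceed $C^{-1}e^{-C|\xi|^2}$.

*Regularity.* Every derivative of $\xi_l$ in $(a,s)$ or in the noise solves a linear recursion with bounded coefficients, forced by derivatives of lower order. By the Burkholder and Gronwall inequalities and induction on the order, all Sobolev norms of $\xi_n$, of $W$, and of their $(a,s)$-derivatives are uniformly bounded.

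Let $\Phi_l=\partial\xi_n/\partial\xi_l$. The same inequalities give $\|\Phi_l-I\|_{L^N}\le C_N\sqrt{(n-l)/n}$ for all $N$. The Malliavin matrix satisfies
$$\Gamma\succeq\frac1{Cn}\sum_{l=1}^n\Phi_l\Phi_l^\top .$$
Since $\Phi_n=I$, we always have $\Gamma\succeq I/(Cn)$. If the average of $\|\Phi_l-I\|$ over the last $r$ indices is at most $1/2$, then $\Gamma\succeq rI/(4Cn)$. By Markov's inequality this condition fails with probability at most $C_N(r/n)^{N/2}$. Hence all inverse moments of $\Gamma$ are uniformly bounded.

Differentiate $\mathbb E[W\varphi(\xi_n)]$ and integrate by parts. For every derivative $\partial^\alpha$ in $(a,s,\xi)$, this gives $\partial^\alpha f=f^0\,\mathbb E[W_\alpha\mid\xi_n=\xi]$, with all moments of $W_\alpha$ uniformly bounded. Derivatives of $\log f$ are polynomials in the ratios $\partial^\alpha f/f$. Thus
$$\int|\partial^\alpha\log f|^Nf^0\,\mathrm d\xi\le C_{\alpha,N}\qquad(|\alpha|\ge1).$$
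By the lower bound on $f^0$, the $W^{1,N}$ norm of $\partial^\alpha\log f$ on the unit ball around $\xi$ is at most $C_{\alpha,N}e^{C|\xi|^2/N}$. Sobolev embedding with $N$ large gives
$$|\partial^\alpha\log f|\le C_{\alpha,\delta}\,e^{\delta|\xi|^2}\qquad(|\alpha|\ge1). \tag{4}$$

*Expansion at $s=0$.* Here the coefficients are frozen at $(a,t_i)$, the weight $W$ is deterministic, and $\log f=F_0(a)-\frac12\xi^\top G\xi$. The increments $\Delta_l=\xi_{l+1}-\xi_l$ are independent $\mathcal N(0,A/n)$, and
$$\partial_s\xi_n=\mu+\sum_{l<n}(\partial_{\xi_l}\sigma)\sigma^{-1}\Delta_l,\qquad \partial_s\log W=-\sum_{l<n}c_{i+l}\nabla V(a,t_{i+l})\cdot\xi_l .$$
Given $\xi_n=\xi$, we have $\mathbb E\xi_l=(l/n)\xi$ and $\mathbb E[\xi_l\Delta_l^\top]=(l/n^2)(\xi\xi^\top-A)$. Therefore
$$U(\xi):=\mathbb E[\partial_s\xi_n\mid\xi_n=\xi]=U(0)+\theta_n(\partial_\xi\sigma)\sigma^{-1}\xi .$$
Differentiating $G=(\sigma\sigma^\top)^{-1}$ gives $S(\xi)=-2\xi^\top G(\partial_\xi\sigma)\sigma^{-1}\xi$. It follows that
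$$\partial_s\log f=U\cdot G\xi-\nabla\cdot U+\mathbb E[\partial_s\log W\mid\xi_n=\xi]=-\frac{\theta_n}2S(\xi)+F_1(a)\cdot\xi .$$
The functions $F_0,F_1$ and their derivatives are uniformly bounded. Taylor's formula in $s$ now gives (b), with
$$R=-d\log\ell+F_0(a)+F_1(a)\cdot(b-a)+\ell^2\int_0^1(1-\lambda)\,(\partial_s^2\log f)(a,\lambda\ell,\xi)\,\mathrm d\lambda .$$
Indeed, two derivatives in $(a,b)$ cost at most a factor $C\ell^{-2}$ in the last term, and (4) applies.

*Marginals.* Part (c) is clear for $j=0$. Otherwise take $i=0$ and write $u_j(y)=\int p_0(y-\ell\xi)f(y-\ell\xi,\ell,\xi)\,\mathrm d\xi$. By (4), differentiating in $y$ multiplies the integrand by at most $C_\delta e^{\delta(|y|^2+|\xi|^2)}$. When $N\delta$ is small, Hölder's inequality and (a) give
$$|\partial^\alpha u_j|\le C_{\delta,N}\,e^{\delta|y|^2}u_j^{1-1/N}.$$
Divide by $u_j$, use (a), and take $N$ large and then $\delta$ small. ∎

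## B The cost of one Gaussian layer

Define the tilted posterior
$$\Pi(x_0,\dots,x_{L-1})=p(x_0,\dots,x_L)\,e^{-K}/u_L(x).$$
It is the true posterior when all $c_i=0$. Fix a layer $i$ with known neighbors $a=x_{i-m}$ and $b=x_{i+n}$. Its conditional density under $\Pi$, given the layers drawn earlier, is
$$\Pi_i(y)=\frac{k_{i-m,i}(a,y)\,k_{i,i+n}(y,b)}{k_{i-m,i+n}(a,b)},\qquad\text{or}\qquad\frac{u_i(y)\,k_{i,i+n}(y,b)}{u_{i+n}(b)}\quad\text{if }m=\infty .$$
Set
$$\varepsilon^2=h\tau_i,\qquad y_0=\frac{na+mb}{m+n},\qquad \zeta=\frac{|b-a|}{\sqrt{(m+n)h}},$$
with $y_0=b$ and $\zeta=|b|$ if $m=\infty$. Write $\sigma_0,G_0,S_0$ for the values at $(y_0,t_i)$. Substitute $y=y_0+v$ with $v=\varepsilon\sigma_0z$, and let $\rho$ be the density of $z$ under $\Pi_i$.

For finite $m$ we have the identity
$$\frac{|y-a|^2}{mh}+\frac{|b-y|^2}{nh}=\zeta^2+\frac{|v|^2}{\varepsilon^2}. \tag{5}$$
Lemma 1(a) then gives, for finite or infinite $m$,
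$$C^{-1}e^{-C\zeta^2-C|z|^2}\le\rho(z)\le Ce^{C\zeta^2-|z|^2/C}. \tag{6}$$

We write $\tilde O(Y)$ for a quantity bounded by $C_\delta\varepsilon^{-\delta}Y$ for every $\delta>0$.

**Lemma 2 (Gaussian projection).** Fix $M_1$ and any sufficiently large $M_2$, and let $\mathcal B=\{|z|^2\le M_2\log(1/\varepsilon)\}$. Suppose $\varepsilon$ is small enough and $\zeta^2\le M_1\log(1/\varepsilon)$. There are a Gaussian $\gamma^*$, with mean $\tilde O(\varepsilon)$ and covariance $I+\tilde O(\varepsilon)$, and a reflected Gaussian $\nu^*\le2\gamma^*$, such that:

(i) Both $\mathrm{KL}(\gamma^*\|\rho)$ and the infimum of $\mathrm{KL}(\gamma\|\rho)$ over all Gaussians equal $hw_iV(y_0,t_i)+\tilde O(\varepsilon^3)$.

(ii) $\mathrm{KL}(\gamma^*\|\rho)\le Chw_i+\tilde O(\varepsilon^4)$ and $\mathrm{KL}(\nu^*\|\rho)=\tilde O(\varepsilon^4)$.

(iii) $\int_{\mathcal B}\nu^2/\rho\le1+C\varepsilon^2$ for $\nu\in\{\gamma^*,\nu^*\}$.

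*Proof.* Call a function on $\mathcal B$ *absorbable* if it is the sum of a constant, a polynomial in $z$ of degree at most two with coefficients $\tilde O(\varepsilon)$, and a remainder $\tilde O(\varepsilon^2)$. By (5) and Lemma 1, the terms $R$ have first and second derivatives $\tilde O(1)$ in $y$. They are therefore absorbable, as is $\log u_i$ when $m=\infty$.

*The left kernel.* Suppose $m<\infty$. Put $\ell_1^2=mh$ and $D_1=y_0-a$, so that $D_1=\tilde O(\ell_1)$ and $\varepsilon\le\ell_1$. The coefficients of $G$ and $S$ at $(a,t_{i-m})$ differ from those of $G_0,S_0$ by $\tilde O(\ell_1)$. Expanding Lemma 1(b) in $v$, the log-kernel equals
$$-\frac{2D_1^\top G_0v+v^\top G_0v+\theta_mS_0(v)}{2\ell_1^2}$$
up to an absorbable term. The omitted linear, quadratic and cubic terms in $z$ have coefficients $\tilde O(\varepsilon)$, $\tilde O(\varepsilon^2/\ell_1)$ and $\tilde O(\varepsilon^3/\ell_1)$, respectively.

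*The right kernel.* Put $\ell_2^2=nh$ and $D_2=b-y_0$, so that $D_2=\tilde O(\ell_2)$ and $\varepsilon\le\ell_2$. The increment is $D_2-v$, and the coefficients are now evaluated at $y_0+v$. Expanding them to first order in $v$ makes an error $\tilde O(\varepsilon^2)$. The first-order change in $S$ contributes only an absorbable term. The first-order change in $G$ contributes the cubic $v^\top(\partial_vG)v=S_0(v)$ to the numerator. Up to an absorbable term, the log-kernel is therefore
$$-\frac{-2D_2^\top G_0v+v^\top G_0v+(1-\theta_n)S_0(v)}{2\ell_2^2}.$$

*The sum.* The linear terms cancel, because $D_1/\ell_1^2=D_2/\ell_2^2$. Also $\ell_1^{-2}+\ell_2^{-2}=\varepsilon^{-2}$, and
$$\frac{\theta_m}m+\frac{1-\theta_n}n=\frac12\Big(\frac1m-\frac1{m^2}+\frac1n+\frac1{n^2}\Big)=\frac{\beta_i}{2\tau_i}.$$
Thus, up to an absorbable term,
$$\log\rho(z)=-\frac{|z|^2}2-\frac{\varepsilon\beta_i}4S_0(\sigma_0z).$$
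For $m=\infty$ the same formula follows from the right kernel alone, since $D_2=0$. Define
$$H(z)=-\frac{\varepsilon\beta_i}4\Big(\sum_{jkl}\mathcal S_{jkl}z_jz_kz_l-3\sum_{jl}\mathcal S_{jjl}z_l\Big).$$
Under the standard Gaussian $\phi$, this Hermite polynomial is orthogonal to all polynomials of degree at most two, and
$$\mathbb E_\phi H^2=6\Big(\frac{\varepsilon\beta_i}4\Big)^2\sum_{jkl}\mathcal S_{jkl}^2=2hw_iV(y_0,t_i). \tag{7}$$
Collect all other linear and quadratic terms into a Gaussian $\gamma^*$. It has the stated mean and covariance, and $\log(\rho/\gamma^*)=\text{const}+H+\tilde O(\varepsilon^2)$ on $\mathcal B$.

*Tails.* Let $\nu\le2\gamma$ be a density, where $\gamma$ is a Gaussian with mean of norm at most $1$ and covariance between $I/2$ and $2I$. By (6), for $M_2$ large,
$$\rho(\mathcal B^c)+\nu(\mathcal B^c)+\int_{\mathcal B^c}\nu\,|\log(\nu/\rho)|=O(\varepsilon^{10}).$$
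Since $\mathbb E_{\gamma^*}H=\tilde O(\varepsilon^2)$, normalization forces the constant above to be $\tilde O(\varepsilon^2)$. Hence
$$\log(\rho/\gamma^*)=H+\tilde O(\varepsilon^2)\quad\text{on }\mathcal B. \tag{8}$$
For any such $\nu$ with $r=\log(\rho/\nu)=\tilde O(\varepsilon)$ on $\mathcal B$, we have $\int_{\mathcal B}(e^r-1)\nu=O(\varepsilon^{10})$. Expanding $e^r-1-r$ and $e^r+e^{-r}-2$ gives
$$\mathrm{KL}(\nu\|\rho)=\frac{1+\tilde O(\varepsilon)}2\int_{\mathcal B}r^2\nu+O(\varepsilon^{10}),\qquad \int_{\mathcal B}\frac{\nu^2}\rho\le1+2\int_{\mathcal B}r^2\nu+O(\varepsilon^{10}). \tag{9}$$

*Conclusion.* Equations (7)–(9) prove all the claims about $\gamma^*$. Let $\bar z$ be its mean, and set $\nu^*(z)=\gamma^*(z)(1+\tanh H(z-\bar z))$. By (8), $\log(\rho/\nu^*)=\tilde O(\varepsilon^2)$ on $\mathcal B$, so (9) proves the claims about $\nu^*$.

Finally, suppose a Gaussian $\gamma$ has $\mathrm{KL}(\gamma\|\rho)\le\mathrm{KL}(\gamma^*\|\rho)=O(\varepsilon^2)$. By Pinsker's inequality, $\gamma$ and $\gamma^*$ are $O(\varepsilon)$ apart in total variation. Comparing their characteristic functions on the unit ball shows that their parameters differ by $O(\varepsilon)$. So $Q=\log(\gamma^*/\gamma)$ is a quadratic polynomial with coefficients $O(\varepsilon)$. By (8), (9) and orthogonality,
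$$\mathrm{KL}(\gamma\|\rho)=\tfrac12\mathbb E_\phi(H+Q)^2+\tilde O(\varepsilon^3)\ge\tfrac12\mathbb E_\phi H^2-\tilde O(\varepsilon^3).\qquad∎$$

## C Assembling an encoder

Let $\Omega$ be the event that
$$|x_i|^2\le M\log L\quad\text{and}\quad|x_j-x_i|^2\le M\,|t_j-t_i|\log L\qquad\text{for all }i,j\le L. \tag{10}$$
Under $\Pi$, the density of $(x_i,x_j)$ for $i<j<L$ is at most $CL^{d/2}u_i(x_i)k_{ij}(x_i,x_j)$. The density of $x_i$ is at most $Ck_{iL}(x_i,x)$. By Lemma 1(a) and a union bound, we can fix $M$ so that $\Pi(\Omega^c)\le L^{-20}$ for large $L$. On $\Omega$, every layer satisfies
$$\zeta_i^2\le M\log L,\qquad|x_i-y_0|\le2\varepsilon_i\sqrt{M\log L}. \tag{11}$$

**Lemma 3 (Assembly).** Suppose $\sum_{i\in\mathcal I}\varepsilon_i^2\le C$ and $\max_{i\in\mathcal I}\varepsilon_i^2\le TL^{-\eta}$. Take $\nu_i=\gamma^*$ for all $i\in\mathcal I$, or $\nu_i=\nu^*$ for all $i\in\mathcal I$. There is an encoder $q$, with Gaussian or respectively reflected Gaussian conditionals on $\mathcal I$, such that
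$$\mathrm{KL}(q\|\Pi)\le\mathbb E_q\Big[\mathbf 1_\Omega\sum_{i\in\mathcal I}\mathrm{KL}(\nu_i\|\rho_i)\Big]+O(L^{-3/2}).$$

*Proof.* As long as the known layers satisfy (10), draw $z$ from $\nu_i$ on layers in $\mathcal I$, and use $\Pi_i$ on free layers. Lemma 2 applies because $\log L\le C\log(1/\varepsilon_i)$. After the first violation of (10), draw all remaining layers from $\mathcal N(0,I)$.

Let $\Omega_k$ be the event that there is no violation after $k$ draws. Let $\Omega_k'$ be $\Omega_{k-1}$, intersected with $\{z\in\mathcal B\}$ if the $k$-th layer drawn is in $\mathcal I$. Choose $M_2$ so large that $\nu_i(\mathcal B^c)\le L^{-10}$ and, by (11), $\Omega_k\subset\Omega_k'$.

Let $\Lambda_k$ be the density ratio of $q$ to $\Pi$ on the first $k$ draws. Lemma 2(iii) and induction give
$$\mathbb E_\Pi[\Lambda_k^2\mathbf 1_{\Omega_k'}]\le\prod_{i\in\mathcal I}(1+C\varepsilon_i^2)\le C .$$
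By Cauchy–Schwarz, $q(\Omega_{k-1}\setminus\Omega_k)\le L^{-10}+C\,\Pi(\Omega^c)^{1/2}$. Summing over $k$ gives $q(\Omega^c)\le CL^{-9}$.

Now use the chain rule $\mathrm{KL}(q\|\Pi)=\mathbb E_q\sum_i\mathrm{KL}(q_i\|\Pi_i)$. On $\Omega$, the sum is the one in the statement. On $\Omega^c$, the terms up to the first violation total at most $C$. By (6), each later term is at most $CL(1+\max_j|x_j|^2)$.

Every layer has $\mathbb E_q|x_j|^4\le C\log^2L$. For free layers drawn from $\Pi_j$, this follows from (6) and $\zeta^2\le M\log L$. Hence $\mathbb E_q\max_j|x_j|^4\le CL^2$. By Cauchy–Schwarz, $\Omega^c$ contributes at most $CL^2\cdot L\cdot L^{-9/2}$. ∎

## D Proofs

### Proof of Theorem 1

Take $c_i=hw_i$ for $i\in\mathcal I$ and $c_i=0$ otherwise. By the definition of $\Pi$,
$$\mathcal E^L(q)=\log u_L(x)+\mathbb E_qK-\mathrm{KL}(q\|\Pi). \tag{12}$$

We always have $w_i\le\tau_i$. If $m\ge2$ then $\tau_i\le16w_i$, and if $m=1$ then $\tau_i<1$. Therefore
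$$\sum_{i\in\mathcal I}\varepsilon_i^2\le T+16\,\kappa_L([0,T])\le C,\qquad\sum_{i\in\mathcal I}\tilde O(\varepsilon_i^3)=o(1).$$
By (11), on $\Omega$ we may replace $V(y_0,t_i)$ by $V(x_i,t_i)$ in Lemma 2(i). So, uniformly on $\Omega$,
$$\sum_{i\in\mathcal I}\inf_\gamma\mathrm{KL}(\gamma\|\rho_i)=K+o(1),\qquad\sum_{i\in\mathcal I}\mathrm{KL}(\gamma_i^*\|\rho_i)=K+o(1). \tag{13}$$

*Lower bound.* By (12), (13) and $K\ge0$, the Gaussian encoder of Lemma 3 has $\mathcal E^L(q)\ge\log u_L(x)-o(1)$.

*Upper bound.* Let $q$ be any allowed encoder. If $\mathrm{KL}(q\|\Pi)\ge\sup K$, then $\mathcal E^L(q)\le\log u_L(x)$. Otherwise, data processing for the event $\Omega^c$ gives
$$q(\Omega^c)\le\frac{\sup K+\log2}{20\log L}=o(1).$$
The chain rule and (13) then give $\mathrm{KL}(q\|\Pi)\ge\mathbb E_q[\mathbf 1_\Omega K]-o(1)\ge\mathbb E_qK-o(1)$, uniformly in $q$.

We have shown that $\sup_q\mathcal E^L(q)=\log u_L(x)+o(1)$. Equivalently,
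$$\mathrm{Gap}_L=-\log\mathbb E[e^{-K}\mid x_L=x]+o(1), \tag{14}$$
where the expectation is under the decoder.

*The limit.* The Euler scheme converges to $X$ uniformly in probability, and $t\mapsto V(X_t,t)$ is continuous. Hence, for $\varphi\in C_c(\mathbb R^d)$,
$$\int\varphi\,u_L=\mathbb E[\varphi(x_L)e^{-K}]\longrightarrow\mathbb E\Big[\varphi(X_T)e^{-\int V(X_t,t)\,\kappa(\mathrm dt)}\Big].$$
By Lemma 1(a,c), the functions $u_L$ are locally uniformly Lipschitz, bounded and bounded away from zero. By Arzelà–Ascoli, they converge locally uniformly to a continuous positive density $p^\kappa(\cdot,T)$. Taking all $c_i=0$ gives $p^L\to p(\cdot,T)$, and (3) follows. ∎

### Strict positivity

**Lemma 4 (Rigidity).** For each $t$, we have $V(\cdot,t)\equiv0$ if and only if $A(\cdot,t)$ is constant. In Theorem 1, the limiting gap is positive at every $x$ if $\kappa$ gives positive mass to $\{t<T:A(\cdot,t)\text{ is non-constant}\}$.

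*Proof.* Constant $A$ gives $V=0$. Conversely, suppose $V(\cdot,t)\equiv0$, and suppress $t$. Then $S\equiv0$, so $v^\top Gv$ is constant along every line of direction $v$. Given $y,y',v$, put $v_s=v+(y-y')/s$, so that $y+sv=y'+sv_s$. Then
$$v^\top G(y)v-v_s^\top G(y')v_s=v^\top G(y+sv)v-v_s^\top G(y+sv)v_s .$$
The right side tends to zero as $s\to\infty$, since $G$ is bounded. Thus $G(y)=G(y')$.

For the second claim, $1-e^{-K}\ge K/C$ because $K$ is bounded. By Lemma 1(a), the true posterior density of $x_i$ at $y$ is at least
$$C^{-1}(T-t)^{-d/2}\exp\Big(-C|y|^2-\frac{C|x-y|^2}{T-t}\Big),\qquad t=t_i .$$
Let $\psi(t)$ be the integral of $V(\cdot,t)$ against this function. It is continuous on $[0,T)$, and positive wherever $A(\cdot,t)$ is non-constant. Thus $\liminf\mathbb E[K\mid x_L=x]\ge\int_{[0,T)}\psi\,\mathrm d\kappa>0$. Conclude by (14). ∎

### Proof of Theorem 2

Here $\tau_i=w_i=1$, so $\kappa_L$ converges to Lebesgue measure, also after removing $o(L)$ layers. Apply Theorem 1 and Lemma 4, noting that the set of times at which $A(\cdot,t)$ is non-constant is relatively open. The equation for $u$ follows from Itô's formula applied to $\varphi(X_t)\exp(-\int_0^tV\,\mathrm ds)$. ∎

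### Proofs of Theorems 3 and 5

Take all $c_i=0$, so that $\log p^L(x)-\mathcal E^L(q)=\mathrm{KL}(q\|\Pi)$. In both the top-down and the bottom-up scheme, $h/2\le\varepsilon_i^2\le h$ on $\mathcal I$. For the top-down order, Lemmas 2(ii) and 3 give
$$\mathrm{Gap}_L\le Ch\sum_{n\ge1}\frac1{4n(n+1)}+L\,\tilde O(h^2)+O(L^{-3/2})=O(L^{-1+\delta}).$$
This proves Theorem 3(i). For the bottom-up order with $\nu^*$, the same bound holds without the first term. This proves Theorem 5.

For Theorem 3(ii), note that $x_{i-1}$ is drawn before $x_i$ exactly when layer $i$ has $m=1$. Suppose that, along a subsequence, at least $\alpha L$ layers have $m\ge2$, for some $\alpha>0$. Fix an integer $k\ge2/\alpha$. Any two layers with $\min(m,n)>k$ are more than $k$ apart, since one is known when the other is drawn. So there are at most $L/k+1$ of them.

Keep as Gaussian only the Gaussian layers with $m\ge2$ and $\min(m,n)\le k$, and declare the rest free. For large $L$, at least $\alpha L/3$ layers remain, each with $\tau_i\le k$ and $1/32\le w_i\le k$. Along a further subsequence, $\kappa_L$ converges to a nonzero measure with density at most $k$. By Lemma 4, even this relaxed scheme has a positive limiting gap, a contradiction. ∎

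### Proof of Theorem 4

Take all $c_i=0$, and put $V_*(t)=\inf_yV(y,t)$, which is Lipschitz. Level $j\in\{1,\dots,J\}$ consists of the odd multiples of $2^{J-j}$. It has $N_j=2^{j-1}$ layers, each with
$$\varepsilon^2=T2^{-j-1},\qquad hw_i=\frac{T}{16N_j}.$$

*Lower bound.* It suffices to consider encoders with $\mathrm{KL}(q\|\Pi)\le CJ$. The variables $\zeta_i$ of level $j$ are the norms of the normalized increments over $N_j$ consecutive intervals ending at $T$. Bounding $p_0$ by $1$ and each kernel by Lemma 1(a) gives
$$\mathbb E_\Pi\exp\Big(C^{-1}\sum_{\text{level }j}\zeta_i^2\Big)\le C^{N_j}.$$
The entropy inequality yields $\mathbb E_q\sum_{\text{level }j}\zeta_i^2\le C(N_j+J)$. If $N_j\ge J$, the expected fraction of this level with $\zeta_i^2>j$ is therefore at most $C/j$.

Apply Lemma 2(i) to the other layers. In the chain rule, such a level contributes at least $\frac1{16}\int V_*-o(1)$ as $j\to\infty$, uniformly in $q$. Summing over the $J-O(\log J)$ levels with $N_j\ge J$ proves the lower bound.

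*Upper bound.* Fix $\alpha>0$. Choose a continuous path $g$, piecewise linear on a dyadic grid, with
$$g(T)=x,\qquad\int_0^T V(g(t),t)\,\mathrm dt\le\int_0^TV_*\,\mathrm dt+\alpha .$$
One obtains it by joining the steps of a nearly minimizing step function over short intervals.

Fix a large $k$. Draw $x_0$ and the layers of levels $j\le k$ independently from $\mathcal N(g(t_i),2^{-k}I)$. By (6), their cost is bounded independently of $J$. On a level $j>k$, draw $z$ from $\gamma^*$ if $\zeta_i^2\le M_3j$, and from $\mathcal N(0,I)$ otherwise. The constant $M_3$ is chosen below.

For $k$ large, each such $z$ has conditional mean of norm at most $1$ and covariance at most $2I$. Splitting an interval gives
$$\zeta_{\mathrm{child}}\le(\zeta_{\mathrm{parent}}+C|z|)/\sqrt2 .$$
On level $k+1$, the sub-Gaussian norm of $\zeta_i$ is at most $C+\mathrm{Lip}(g)\sqrt{T2^{-k}}$. Once $k$ is large, all $\zeta_i$ on levels above $k$ therefore have sub-Gaussian norm at most a constant independent of $g$, $k$ and $M_3$.

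By (6), the choice $\mathcal N(0,I)$ costs at most $C(1+\zeta_i^2)$. We can thus fix $M_3$ so that its expected cost is at most $C4^{-j}$ per layer. Since $g$ is linear between the points of the first $k$ levels, summing the displacements over levels also gives $\mathbb E_q|y_0-g(t_i)|\le C2^{-k/2}$. By Lemma 2(i), level $j$ costs at most
$$\frac1{16}\int_0^TV(g(t),t)\,\mathrm dt+C2^{-k/2}+o(1)\qquad(j\to\infty).$$
Sum over $j$ and divide by $J$. Then let $J\to\infty$, $k\to\infty$ and $\alpha\to0$, in this order.

*Divergence.* Suppose $V(x,T)>0$. Declare all but the last $k$ levels free, and now take $c_i=hw_i$ on those levels. Then $\kappa_L\to\frac k{16}\,\mathrm dt$, and (14) applies to the relaxed scheme.

Under the true posterior, Lemma 1(a) gives $\mathbb E|x_i-x|\le C\sqrt{T-t_i}$. Consider the $c_i$-weighted average of $V(x_i,t_i)$ over $t_i\ge T-s$. By Markov's inequality, it is at least $V(x,T)/2$ except with probability $C\sqrt s$, where $C$ does not depend on $k$ or $s$. Hence
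$$\liminf_{L\to\infty}\mathrm{Gap}_L\ge-\log\Big(C\sqrt s+e^{-ksV(x,T)/32}\Big).$$
Let $k\to\infty$ and then $s\to0$. ∎
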